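\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumitem,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title{Pseudocodeword-Free Criterion for All Linear Codes over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A parity-check matrix is geometrically perfect if each of its graph cover pseudocodewords is a nonnegative integer combination of codewords. Kositwattanarerk identified these matrices for binary codes that have a cycle-free Tanner graph. We identify them for every linear code over every finite field $\F_q$. After a simple reduction, one may assume that no row has weight one. For $q\notin\{2,4\}$, such a matrix is geometrically perfect if and only if deleting redundant rows makes it cycle-free; no assumption on the code is needed. For $q=4$, it is geometrically perfect if and only if the matroid of the code is series-parallel and the rows satisfy an explicit saturation condition. For $q=2$, the same condition combines with the four excluded minors of Fu and Goddyn. For $q\geq3$, geometric perfection is also equivalent to exactness of the linear programming relaxation.
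\end{abstract}

\section{Introduction}

Iterative decoders and linear programming (LP) decoders owe their speed to treating the rows of a parity-check matrix separately. Nothing is lost in doing so when the Tanner graph has no cycles. In general, the codewords have to compete with pseudocodewords, which come from finite covers of the Tanner graph and fill out the feasible region of the LP decoder \cite{FWK,KLVW}. In the best case every pseudocodeword is a sum of codewords, and the matrix is called \emph{geometrically perfect}. A weaker requirement is that the feasible region be the convex hull of the code, in which case we call the matrix \emph{exact}.

Kositwattanarerk \cite[Theorem 3.5]{K} considered binary codes that are known to have a cycle-free representation. With identically zero coordinates set aside, a matrix for such a code is geometrically perfect precisely when some of its rows form a cycle-free representation. For other binary codes, much is known about the matrix that lists all dual codewords. Seymour's theorem on sums of circuits \cite{S} decides when it is exact, as shown by Barahona and Gr\"otschel \cite{BG} and explained in coding terms by Kashyap \cite{Ka}. The integer counterpart of Seymour's theorem is due to Alspach, Goddyn and Zhang \cite{AGZ} for graphs and to Fu and Goddyn \cite{FG} for binary matroids.

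Flanagan, Skachek, Byrne and Greferath \cite{FSBG} extended LP decoding and graph cover pseudocodewords to larger alphabets. The polytope of a single check over $\F_4$ also occurs in phylogenetics, where its inequalities \cite{MRV} and its normality \cite{V} have been established. The closest classification we know over general fields is that of Abdi and Lee \cite{AL}, who determine when a clutter attached to a linear code is ideal. The cases $q=2$ and $q=4$ are exceptional there too, but the property is different from ours. It does not involve a choice of checks, and for $q\notin\{2,4\}$ it holds only for codes spanned by words with disjoint supports.

In this paper we determine all geometrically perfect matrices, and all exact matrices, over every finite field. For a matrix $H$ with no row of weight one, geometric perfection is equivalent to the following.
\begin{center}
\begin{tabular}{l|l}
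$q\notin\{2,4\}$ & Some rows of $H$ form a cycle-free representation of the code.\\
$q=4$ & $H$ is saturated; no minor $U_{2,4}$ or $M(K_4)$.\\
$q=2$ & $H$ is saturated; no minor $F_7$, $R_{10}$, $M(K_5)$ or $M^*(P_{10})$.
\end{tabular}
\end{center}
Minors refer to the column matroid of a generator matrix, and $P_{10}$ is the Petersen graph. When the dual distance is at least three, saturation means that every dual codeword without a chord is a multiple of a row. Thus the criterion of \cite{K} holds with its hypothesis on the code removed over every finite field except two, and we find all the additional matrices over those two. The binary line is a fairly short deduction from \cite{FG}, using the chords of \cite{BG}. Our main contribution is the other two lines.

Section 2 collects definitions and the known results that we use. Section 3 develops the tools and proves the classification, Theorem \ref{th:main}. Section 4 gives examples that separate the three cases.

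\section{Preliminaries}

Let $\F=\F_q$ and $[n]=\{1,\dots,n\}$. A matrix $H\in\F^{r\times n}$ \emph{represents} its null space $C=C(H)$. Rows may be dependent or zero; adding a zero row changes nothing, so we may always assume $r\geq1$. Elements of $C^\perp$ are \emph{dual words}, and $H_C$ is the matrix whose rows are all of them. The \emph{Tanner graph} $T(H)$ has a symbol node for each column, a check node for each row, and an edge for each nonzero entry, labeled by that entry. We say that $H$ \emph{contains a cycle-free representation} if some of its rows represent $C(H)$ and have a forest as their Tanner graph.

\begin{definition}[\cite{FSBG}]
An \emph{$m$-cover} of $T(H)$ replaces each node by $m$ copies and each edge by a perfect matching between the copies of its ends, keeping the label. Assign field elements to the symbol nodes of a cover so that all its checks hold. For $i\in[n]$ and $a\in\F^*$, let $p(i,a)$ count the copies of node $i$ that receive $a$. The vector $p\in\R^{[n]\times\F^*}$ is a \emph{pseudocodeword}, and $PC(H)$ is the set of pseudocodewords from all finite covers.
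\end{definition}

For $x\in\F^n$, let $\Xi(x)$ be the zero-one vector with a one in position $(i,a)$ when $x_i=a\neq0$. For $q=2$ this is the usual embedding in $\R^n$.

Once $m$ is fixed, we regard $p$ as a family of multisets $p_1,\dots,p_n$ of $m$ field elements each. A \emph{listing} of such a multiset is a vector in $\F^m$ with those entries. The matchings of a cover can be chosen independently, so
\begin{equation}\label{eq:local}
\begin{gathered}
\text{$p$ comes from an $m$-cover if and only if, for each row $h$,}\\
\text{there are listings $v_i$ of the $p_i$ with $\textstyle\sum_i h_iv_i=0$.}
\end{gathered}
\end{equation}
Equivalently, for each row $h$, the vector $p$ is a sum of $m$ vectors $\Xi(x)$ with $x\in h^\perp$.

The codeword polytope and the feasible region of the LP decoder are
\[P(C)=\operatorname{conv}\Xi(C)\qquad\text{and}\qquad Q(H)=\bigcap_{h\text{ a row of }H}P(h^\perp).\]
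We view their points as tuples $\mu=(\mu_1,\dots,\mu_n)$ of probability distributions on $\F$, the mass at $0$ being determined by the others. Then $\mu\in P(C)$ means that some random codeword has marginals $\mu_1,\dots,\mu_n$. We say that $\mu$ \emph{satisfies} $h$ if $\mu\in P(h^\perp)$. We write $\mathbf u$ for the uniform distribution on $\F$ and $\delta_a$ for the point mass at $a$.

\begin{definition}
A matrix $H$ representing $C$ is \emph{geometrically perfect} if $PC(H)$ is the set of nonnegative integer combinations of $\Xi(C)$. It is \emph{exact} if $Q(H)=P(C)$. A code $C$ is \emph{exact} if it has an exact representation, or equivalently if $H_C$ is exact.
\end{definition}

For $q=2$ the first notion is that of \cite{K}. In \cite{Ka}, the same words are used for what we call an exact code. The next lemma is standard in the binary case.

\begin{lemma}\label{lem:basic}
A matrix $H$ representing $C$ is exact if and only if $PC(H)$ lies in the real cone generated by $\Xi(C)$. In particular, geometrically perfect matrices are exact. A matrix that contains a cycle-free representation is geometrically perfect.
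\end{lemma}

\begin{proof}
By \eqref{eq:local}, the rational points of $Q(H)$ are the vectors $p/m$ with $p$ coming from an $m$-cover. This gives one direction. It also shows that if $PC(H)$ lies in the cone, then so does the rational polytope $Q(H)$. Assume this, let $f$ be an affine function, and let $c\in C$ minimize $f(\Xi(c))$. Shifting each $\mu_i$ by $c_i$ is an affine bijection $\tau$ that preserves $P(C)$ and $Q(H)$, with $\tau(0)=\Xi(c)$. The linear function $f\circ\tau-f(\Xi(c))$ is nonnegative on $\Xi(C)$, hence on $Q(H)$. So every $f$ has the same minimum on both polytopes, and they are equal.

For the last assertion, deleting rows can only enlarge $PC(H)$, and a cover of a forest is a disjoint union of copies of it.
\end{proof}

If a row has support $\{i\}$, then all codewords and pseudocodewords vanish at $i$, and deleting column $i$ affects neither geometric perfection nor exactness. Repeating this step, we reach a matrix with no row of weight one. We call such a matrix \emph{reduced}. It suffices to classify reduced matrices.

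Let $\ell_i:C\to\F$ be the $i$th coordinate functional, and let $M(C)$ be the matroid of the vectors $\ell_1,\dots,\ell_n$. Its circuits are the minimal supports of nonzero dual words. Two coordinates are \emph{parallel} if their functionals are nonzero and proportional. A \emph{simplification} of $C$ keeps one coordinate from each parallel class and deletes all other coordinates. \emph{Shortening} at a set $I$ keeps the codewords that vanish on $I$ and deletes those coordinates; it contracts $I$ in $M(C)$. For a graph $G$ with any orientation, let
\[C_G=\{(y_v-y_u)_{uv\in E(G)}\mid y\in\F^{V(G)}\}.\]
Then $M(C_G)$ is the cycle matroid $M(G)$. We use the following standard facts; see \cite{O} for matroids and \cite{D} for graphs.
\begin{itemize}
\item Every minor is a spanning restriction of a contraction. A matroid is binary if and only if it has no $U_{2,4}$ minor.
\item The matroids with no $U_{2,4}$ or $M(K_4)$ minor, which we call \emph{series-parallel}, are the cycle matroids of graphs with no $K_4$ minor. A simple graph with no $K_4$ minor is a subgraph of a \emph{2-tree}, that is, a graph built from one edge by repeatedly joining a new vertex to both ends of an edge.
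\item Graphic matroids are uniquely representable: if $M(C)=M(G)$, then $C$ is $C_G$ up to scaling of coordinates.
\item The matroids $R_{10}$, $M(K_5)$ and $M^*(P_{10})$ have no cocircuit of size less than four and are internally 4-connected. In particular, none of them has a partition $(A,B)$ with $|A|,|B|\geq4$ and $\rk A+\rk B\leq\rk(A\cup B)+2$.
\end{itemize}

\begin{theorem}\label{th:known}
Let $C$ be a binary code.
\begin{enumerate}
\item \textup{\cite{S,BG,Ka}} $H_C$ is exact if and only if $M(C)$ has no $F_7$, $R_{10}$ or $M(K_5)$ minor.
\item \textup{\cite{FG}} $H_C$ is geometrically perfect if and only if $M(C)$ has no $F_7$, $R_{10}$, $M(K_5)$ or $M^*(P_{10})$ minor.
\end{enumerate}
\end{theorem}

Part (ii) is stated in \cite{FG} as follows. Call a nonnegative integer weighting of a binary matroid $N$ admissible if the weight of each cocircuit is even and at least twice the weight of each of its elements. All admissible weightings are sums of circuits if and only if $N$ has no $F_7^*$, $R_{10}$, $M^*(K_5)$ or $M(P_{10})$ minor. To translate, take $N=M(C)^*$. Codewords are then the disjoint unions of circuits, dual words are the disjoint unions of cocircuits, and $PC(H_C)$ is the set of admissible weightings by \cite[Theorem 4.4]{KLVW}.

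\section{Pseudocodeword-Free Representations over a Finite Field}

We first ask which rows a matrix needs, and then which codes can occur. Fix a code $C$ and put
\[\Lambda=\{a\ell_i\mid a\in\F^*,\ i\in[n]\}.\]
The \emph{terms} of a dual word $h$ are the functionals $h_i\ell_i$ with $i\in\supp h$, counted with multiplicity. They sum to zero. Two dual words are \emph{equivalent} if a nonzero multiple of one has the same terms as the other.

\begin{definition}
A dual word of weight $d\geq3$ is \emph{chordless} if its terms are pairwise linearly independent and no sum of $k$ of them, with $2\leq k\leq d-2$, lies in $\Lambda\cup\{0\}$. A representation $H$ of $C$ is \emph{saturated} if
\begin{enumerate}[label=(S\arabic*)]
\item no $\ell_i$ is zero,
\item the supports of the rows of weight two form a connected graph on each parallel class, and
\item every chordless dual word is equivalent to a row of $H$.
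\end{enumerate}
\end{definition}

For $q=2$, chordless words correspond to the chordless cocircuits that give facets in \cite{BG}. Over larger fields, a chordless word need not have minimal support; see Example \ref{ex:theta}.

\begin{proposition}\label{prop:sat}
If $H$ is a saturated representation of $C$, then $PC(H)=PC(H_C)$.
\end{proposition}

\begin{proof}
Only $PC(H)\subseteq PC(H_C)$ needs proof. Let $p$ come from an $m$-cover of $T(H)$. A row of weight two expressing $\ell_j=a\ell_i$ forces $p_j=ap_i$. By (S1) and (S2), the rule $p[a\ell_i]=ap_i$ therefore assigns a well-defined multiset to each element of $\Lambda$. By \eqref{eq:local}, it suffices to prove the following: if $\lambda_1,\dots,\lambda_d\in\Lambda$ sum to zero, then $p[\lambda_1],\dots,p[\lambda_d]$ have listings that sum to zero. We use induction on $d$.

If all the $\lambda_j$ are proportional, take the corresponding multiples of a single listing. This covers $d\leq2$.

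Suppose that $k$ of them, with $2\leq k\leq d-2$, have sum $\lambda\in\Lambda\cup\{0\}$. If $\lambda=0$, apply induction to the two parts. Otherwise apply it to these $k$ functionals together with $-\lambda$, and to the other $d-k$ together with $\lambda$. Permute the $m$ positions in the second solution so that the listings of $p[-\lambda]$ and $p[\lambda]$ cancel, and add the two relations.

In the remaining case no two $\lambda_j$ are proportional. Indeed, a proportional pair would put us in the first case if $d=3$, and in the second if $d\geq4$. So the $\lambda_j$ are the terms of a chordless word, and (S3) and \eqref{eq:local} supply the listings.
\end{proof}

To show that a matrix is not exact, we need ways to satisfy many checks at once. For nonnegative $t_1,\dots,t_n$ with sum at most $1$, let $\mu^t$ be the tuple whose $i$th distribution gives mass $t_i/(q-1)$ to every nonzero symbol.

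\begin{lemma}\label{lem:check}
A tuple $\mu$ satisfies $h\in\F^n$ in each of the following cases.
\begin{enumerate}
\item Two coordinates in $\supp h$ have distribution $\mathbf u$.
\item Three coordinates in $\supp h$ give mass at least $2/(3q)$ to every symbol.
\item $\mu=\mu^t$, and $2t_i\leq\sum_{j\in\supp h}t_j$ for every $i\in\supp h$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), sample all coordinates independently except for one of the two, and solve the check for that one. Its value is uniform.

For (ii), call the three coordinates $1,2,3$ and sample the others first. The check becomes $h_1x_1+h_2x_2+h_3x_3=c$. Give each solution the conditional probability
\[\frac1q\Big(\mu_1(x_1)+\mu_2(x_2)+\mu_3(x_3)-\frac2q\Big)\geq0.\]
When $x_1$ is fixed, each of $x_2,x_3$ runs through $\F$, so these numbers add up to $\mu_1(x_1)$. The other two marginals follow by symmetry.

For (iii), we may assume $T=\sum_{j\in\supp h}t_j>0$. Divide a circle of length $T$ into half-open arcs of lengths $t_j$, $j\in\supp h$. Antipodal points lie in different arcs. Let $w_{ij}=w_{ji}$ be the measure of the points of arc $i$ whose antipode is in arc $j$. Then $\sum_jw_{ij}=t_i$ and $\sum_{i<j}w_{ij}=T/2\leq1$. With probability $w_{ij}$, for $i<j$, choose a uniformly random word of $h^\perp$ with support $\{i,j\}$, and otherwise choose zero. Finally, sample the coordinates outside $\supp h$ separately.
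\end{proof}

Call a dual word \emph{closed} if its support $D$ is a circuit with $|D|\geq3$, and every coordinate whose functional is spanned by $\{\ell_i\mid i\in D\}$ is parallel to a member of $D$. The two-valued weighting in the next proof is adapted from the proof of \cite[Theorem 3.5]{K}.

\begin{proposition}\label{prop:rows}
A reduced exact matrix $H$ satisfies \textup{(S1)} and \textup{(S2)}, and every closed dual word is equivalent to one of its rows. If $q=2$, then $H$ is saturated.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:check}(i), $(\mathbf u,\dots,\mathbf u)\in Q(H)=P(C)$. This gives (S1).

Let $\eps>0$ be small, and let $A$ be a component of the graph on $[n]$ formed by the rows of weight two. It lies within a parallel class. Put $t_i=2\eps$ on $A$ and $t_i=\eps$ elsewhere. By Lemma \ref{lem:check}(iii), $\mu^t\in Q(H)=P(C)$. Parallel coordinates of a codeword vanish together, so $t$ is constant on each class. Hence $A$ is a whole class, which is (S2).

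Let $h$ be closed, with support $D$ of size $d$, and fix $e\in D$. Call a coordinate \emph{light} if it is parallel to a member of $D\setminus\{e\}$, and \emph{heavy} otherwise. Put $t_i=\eps$ on light coordinates and $t_i=d\eps$ on heavy ones. A codeword that is nonzero at $e$ is nonzero elsewhere on $D$. As $d\eps>(d-1)\eps$, we have $\mu^t\notin P(C)$, so some row $g$ violates the hypothesis of Lemma \ref{lem:check}(iii). Since $g$ does not have weight one, its support consists of exactly one heavy coordinate and at most $d-1$ light ones. Because $h$ is closed, the heavy coordinate is parallel to $e$. Collecting the terms of $g$ by parallel class gives a nontrivial relation among the $\ell_i$, $i\in D$, which must be a multiple of $h$. Each of the $d$ classes therefore contains a term of $g$, and so exactly one. Thus $g$ is equivalent to $h$.

Finally, let $q=2$ and let $h$ be chordless of weight $d$. A sum of $k$ of its terms is zero only for $k\in\{0,d\}$. It lies in $\Lambda$ only for $k\in\{1,d-1\}$, when it is itself a term. So $h$ is closed, and (S3) follows.
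\end{proof}

We can now extend the theorem of \cite{K} to all fields. We need a variant of \cite[Proposition 3.4]{K}.

\begin{lemma}\label{lem:forest}
Suppose that $T(H)$ is a forest and every row has weight at least $w\geq2$. Let $h$ be a row. A linear combination of rows in which some row other than $h$ has a nonzero coefficient has at least $w-1$ nonzero entries outside $\supp h$. Consequently, the rows are independent, their supports are circuits, and they are closed if $w\geq3$.
\end{lemma}

\begin{proof}
Root the tree containing $h$ at $h$, and root the other trees arbitrarily. Among the rows other than $h$ that occur in the combination, choose a deepest one. It has at least $w-1$ children. None of them is adjacent to $h$ or to another row of the combination, so the combination is nonzero at all of them. The consequences are immediate.
\end{proof}

\begin{proposition}\label{prop:tree}
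Let $H$ be a reduced exact representation of $C$, and let $C_0$ be a simplification of $C$. If $C$ or $C_0$ has a cycle-free representation, then $H$ contains a cycle-free representation.
\end{proposition}

\begin{proof}
No $\ell_i$ is zero, by Proposition \ref{prop:rows}. A cycle-free representation of $C$ is therefore reduced. It is also exact, so it satisfies (S2). Each parallel class, with its rows of weight two, then forms a subtree of the Tanner graph. Expressing every coordinate through the representative of its class contracts these subtrees and gives a cycle-free representation of $C_0$.

So in either case $C_0$ has a cycle-free representation $H_0$. Discard its zero rows. The others have weight at least three, since $C_0$ has no zero or parallel coordinates. By Lemma \ref{lem:forest} they are closed, and they remain closed as dual words of $C$. Using Proposition \ref{prop:rows}, choose one equivalent row of $H$ for each of them, and choose rows of weight two forming a spanning tree on each parallel class.

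The chosen rows of weight two express every coordinate through its representative. After this substitution, the other chosen rows become nonzero multiples of the rows of $H_0$. Hence the chosen rows represent $C$. Contracting the disjoint class subtrees turns their Tanner graph into the forest $T(H_0)$, so it is a forest as well.
\end{proof}

We turn to the question of which codes are exact.

\begin{lemma}\label{lem:minor}
Exactness of codes is preserved by scaling coordinates, shortening and simplification.
\end{lemma}

\begin{proof}
Scaling only relabels symbols. Let $C$ be exact, let $C'$ be obtained by shortening at $I$, and let $\mu'\in Q(H_{C'})$. Extend $\mu'$ to $\mu$ by putting $\delta_0$ on $I$. Every dual word of $C$ restricts to a dual word of $C'$, so $\mu\in Q(H_C)=P(C)$. A random codeword with these marginals vanishes on $I$, whence $\mu'\in P(C')$. This includes the deletion of zero coordinates.

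If instead $\ell_j=a\ell_i$ and $C'$ is obtained by deleting $j$, extend $\mu'$ by letting $\mu_j$ be the image of $\mu'_i$ under multiplication by $a$. Substituting $x_j=ax_i$ turns every dual word of $C$ into one of $C'$. Again $\mu\in Q(H_C)=P(C)$, and $\mu'\in P(C')$.
\end{proof}

\begin{proposition}\label{prop:sp}
If $q\geq3$ and $C$ is exact, then $M(C)$ is series-parallel.
\end{proposition}

\begin{proof}
Suppose not. If $M(C)$ has a $U_{2,4}$ minor, then some contraction simplifies to $U_{2,k}$ with $k\geq4$. Otherwise $M(C)$ is binary with an $M(K_4)$ minor, and some contraction simplifies to $M(K_4)$ or $F_7$. By Lemma \ref{lem:minor}, we may assume that $M(C)$ is one of these three matroids.

Let $L$ be a point of $U_{2,k}$, or a three-point line of $M(K_4)$ or $F_7$, and let $S$ be its complement. Then $L$ is a hyperplane, $|S|\geq3$, and any two elements of $S$ form a circuit with an element of $L$. The codewords vanishing on $L$ are the multiples of one word with support $S$. After scaling, this word is the indicator vector $\mathbf 1_S$.

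As $q\geq3$, a check of weight three has a nowhere-zero solution. So in all cases some codeword $b$ is nowhere zero on $L$. For distinct $i,j\in S$, take a dual word $g$ with support $\{i,j,l\}$, $l\in L$. Orthogonality to $\mathbf 1_S$ gives $g_j=-g_i$, and then $g_i(b_i-b_j)=-g_lb_l\neq0$. Thus the $b_i$, $i\in S$, are distinct. With $\eps=1/(3q)$, define
\[\mu_i=(1+\eps)\mathbf u-\eps\delta_{b_i}\quad(i\in S),\qquad
\mu_l=(1-\eps)\delta_0+\eps\delta_{-b_l}\quad(l\in L).\]

We claim that $\mu$ satisfies every dual word $h$. If $\supp h$ contains three elements of $S$, use Lemma \ref{lem:check}(ii). Otherwise $\supp h\subseteq L\cup\{i,j\}$ for some distinct $i,j\in S$. Choose the codeword $(b_i+b_j)\mathbf 1_S-b$ with probability $\eps$. For $z\in\F$, choose $z\mathbf 1_S$ with probability $(1+\eps)/q-\eps$ if $z\in\{b_i,b_j\}$, and with probability $(1+\eps)/q$ otherwise. This random codeword has the prescribed marginals on $L\cup\{i,j\}$, which proves the claim.

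By exactness, some random codeword $X$ has all the marginals $\mu$. If $|L|=3$, a codeword that is nonzero on $L$ has at least two nonzero entries there. So, whether $|L|$ is one or three, $X$ vanishes on $L$ with probability at least $1-3\eps/2$. In that event $X$ is constant on $S$. But the probability of being constant on $S$ is at most
\[\sum_{z\in\F}\min_{i\in S}\mu_i(z)=1+\eps-|S|\eps\leq1-2\eps,\]
a contradiction.
\end{proof}

The next obstruction is the one that disappears over $\F_4$.

\begin{lemma}\label{lem:theta}
If $q\notin\{2,4\}$ and $k\geq3$, then the code
\[C_{K_{2,k}}=\{(x_1,y_1,\dots,x_k,y_k)\mid x_1+y_1=\dots=x_k+y_k\}\]
is not exact.
\end{lemma}

\begin{proof}
The dual words are the checks $\sum_ia_i(x_i+y_i)=0$ with $\sum_ia_i=0$. Give $x_i$ and $y_i$ the uniform distribution for $i>3$. By Lemma \ref{lem:check}(i), we need only satisfy the checks with $\supp a\subseteq\{1,2,3\}$. If $\supp a=\{i,j\}$, it suffices to couple $x_i$ with $y_i$, and $x_j$ with $y_j$, so that the two sums have the same distribution. One then samples the common sum first, and each pair conditionally on it.

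\smallskip\noindent\emph{Case 1: $q$ is odd.} Regard $1,2,3$ as distinct elements of the prime field. Put $\eps=1/(3q)$ and $\Delta_z=\delta_{z+1}-\delta_z$. For $i=1,2,3$, prescribe
\[x_i\sim\mathbf u+\eps\Delta_i,\qquad y_i\sim(1-\eps)\delta_0+\eps\delta_1.\]
For $j\in\{1,2,3\}\setminus\{i\}$, the value $x_i=j$ has probability at least $\eps$. So we can couple the pair in such a way that $y_i=1$ occurs only when $x_i=j$. Then
\[x_i+y_i\sim\mathbf u+\eps(\Delta_i+\Delta_j).\]
This is symmetric in $i$ and $j$, so the checks with $|\supp a|=2$ are satisfied. These distributions give every symbol mass at least $2/(3q)$. If $|\supp a|=3$, choose one such coupling for each pair, apply Lemma \ref{lem:check}(ii) to the three sums, and sample each pair conditionally on its sum.

Suppose that a random codeword has these marginals, and let $Z$ be its common sum. Put
\[f_i(z)=\Pr[x_i=z,\ y_i=1]+\eps\delta_i(z)\qquad(i=1,2,3).\]
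Then $f_i\geq0$, $\sum_zf_i(z)=2\eps$, and
\[\Pr[Z=z]=\frac1q+f_i(z-1)-f_i(z).\]
Hence each $f_i-f_j$ is constant on the prime field, and one of the three functions dominates the other two there. That function is at least $\eps$ at each of $1,2,3$, although its total is $2\eps$. This is a contradiction.

\smallskip\noindent\emph{Case 2: $q\geq8$ is even.} Choose an additive subgroup $A=\{0,s_1,s_2,s_3\}$ of order four and an element $g\notin A$. For $i=2,3$, let $x_i$ be uniform on $\F$ and let $y_i$ be uniform on $\{0,s_i\}$. Call a distribution \emph{$i$-balanced} if it gives mass $2/q$ to every coset of $\{0,s_i\}$. Under any coupling, $x_i+y_i$ is $i$-balanced. Conversely, every $i$-balanced $Z$ arises as this sum: take $y_i$ independent of $Z$ and put $x_i=Z+y_i$.

Let $y_1$ equal $s_1$ with probability $2/q$, and $0$ otherwise. Let $x_1$ have mass
\[\begin{cases}
2/q&\text{at each of }0,\ s_2,\ g,\ g+s_3,\\
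0&\text{at each of }s_1,\ s_3,\ g+s_1,\ g+s_2,\\
1/q&\text{at every other symbol.}
\end{cases}\]
By a suitable coupling, adding $y_1$ moves mass $1/q$ from $0$ to $s_1$ and mass $1/q$ from $s_2$ to $s_3$. The sum $x_1+y_1$ is then 2-balanced. By another coupling, it moves mass $1/q$ from $g$ to $g+s_1$ and from $g+s_3$ to $g+s_2$. The sum is then 3-balanced. So the checks with $\supp a=\{1,2\}$ or $\{1,3\}$ are satisfied. The remaining nonzero checks involve both $x_2$ and $x_3$, and Lemma \ref{lem:check}(i) applies.

In a random codeword with these marginals, the common sum would be both 2-balanced and 3-balanced. It would lie in each of the disjoint sets $\{s_1,s_3\}$ and $\{g+s_1,g+s_2\}$ with probability $2/q$. Since $x_1$ avoids both sets, we would have $\Pr[y_1\neq0]\geq4/q$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:generic}
If $q\notin\{2,4\}$ and $C$ is exact, then a simplification of $C$ has a cycle-free representation.
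\end{proposition}

\begin{proof}
By Lemma \ref{lem:minor} and Proposition \ref{prop:sp}, we may assume that $C=C_G$, where $G$ is simple and has no $K_4$ minor and no isolated vertex. We use induction on the number of edges. If $G$ has at most one edge or is a cycle, at most one check is needed. If $G$ has several blocks, then $C_G$ is the direct sum of their codes. Each of these is a shortening of $C_G$, so induction applies.

Otherwise $G$ is 2-connected and has vertices $u,v$ joined by three internally disjoint paths. No component of $G-\{u,v\}$ meets two of these paths, since a shortest connection between the interiors of two different paths would complete a subdivision of $K_4$. Hence $G-\{u,v\}$ has $k\geq2$ components, and $k\geq3$ unless $uv$ is an edge. Every component has neighbors of both $u$ and $v$. If $uv$ were not an edge, contracting the components and simplifying would give $K_{2,k}$, contrary to Lemmas \ref{lem:minor} and \ref{lem:theta}.

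So $uv$ is an edge. Let $G_1$ be induced by $u,v$ and one component, and let $G_2$ be induced by $u,v$ and the other components. Each $G_i$ arises from $G$ by contracting the components outside it into $u$ and simplifying. Thus each $C_{G_i}$ is exact and, by induction, has a cycle-free representation. A word lies in $C_G$ if and only if its restrictions lie in $C_{G_1}$ and $C_{G_2}$, because the two vertex labelings can be shifted to agree at $u$ and $v$. Together the two matrices therefore represent $C_G$. Their Tanner graphs are forests that share only the symbol node $uv$, so the union is a forest.
\end{proof}

It remains to prepare the case $q=4$. We pass to a binary code. For a single check, this passage underlies the inequalities used in \cite{LD,MRV}; we apply it to the entire matrix.

Let $\F=\F_4=\{0,1,\omega,\omega^2\}$ and $\Tr(z)=z+z^2$. For $x\in\F^n$, define
\[\widetilde x=(\Tr(ax_i))_{(i,a)\in[n]\times\F^*},\]
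and let $\widetilde C=\{\widetilde x\mid x\in C\}$. Let $\widetilde H$ be the binary matrix that has a row with support $\{i\}\times\F^*$ for each $i$, and a row with support $\{(i,bh_i)\mid i\in\supp h\}$ for each row $h$ of $H$ and each $b\in\F^*$. Rows of the first kind say that a binary word has the form $\widetilde x$. Those of the second kind say that $\Tr(b\,h\cdot x)=0$ for all $b$, that is, $h\cdot x=0$. So $\widetilde H$ represents $\widetilde C$.

Identify $\widetilde C$ with $C$. The map $\ell\mapsto\Tr\circ\,\ell$ is additive and injective on $\F$-linear functionals. We may therefore regard the coordinate functionals of $\widetilde C$ as the vectors $a\ell_i$, with linear dependence taken over $\F_2$. In particular, the two codes have the same set $\Lambda$.

\begin{lemma}\label{lem:binsat}
A matrix $H$ over $\F_4$ is saturated if and only if $\widetilde H$ is saturated.
\end{lemma}

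\begin{proof}
Condition (S1) is the same for both, so assume it. A parallel class of $\widetilde C$ has the form $\{(i,a)\mid a\ell_i=\lambda\}$. Projection to $i$ maps it bijectively onto a parallel class of $C$ and identifies the two graphs in (S2). So (S2) is the same for both.

Consider the terms of a chordless word of $\widetilde C$. If there are at least four, no two are proportional over $\F_4$, as their sum would lie in $\Lambda\cup\{0\}$. If there are three, either no two are proportional, or they form a triple $\{\ell_i,\omega\ell_i,\omega^2\ell_i\}$. The condition on partial sums is identical for the two codes. Thus the term sets of chordless words of $\widetilde C$ are exactly these triples and the term sets of chordless words of $C$. The rows of $\widetilde H$ have as their terms these triples and the terms of the nonzero multiples of the rows of $H$. So (S3) is the same for both.
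\end{proof}

\begin{lemma}\label{lem:binminor}
If $C$ is a code over $\F_4$ and $M(C)$ is series-parallel, then $M(\widetilde C)$ has no $F_7$, $R_{10}$, $M(K_5)$ or $M^*(P_{10})$ minor.
\end{lemma}

\begin{proof}
We use the familiar argument that a highly connected minor lies on one side of a 3-sum. Let $N$ be one of the four matroids. If $(A,B)$ partitions its elements and $\rk A+\rk B\leq\rk N+2$, then $A$ or $B$ spans $N$. For $F_7$, this holds because two lines do not cover the plane. For the others, two nonspanning parts would each contain a cocircuit, hence at least four elements, contrary to internal 4-connectivity.

Since $N$ is simple, we may simplify $C$. Enlarging the graph, we may then assume that $C=C_G$ for a 2-tree $G$. Now $M(\widetilde C)$ is the matroid over $\F_2$ of
\[E=\{a(e_u+e_v)\mid uv\in E(G),\ a\in\F_4^*\},\]
where the $e_v$ are the unit vectors of $\F_4^{V(G)}$. For a single edge, $E$ has three elements. For a triangle, $\widetilde C$ consists of the binary $3\times3$ arrays with even row and column sums. This is the cycle space of $K_{3,3}$, so $M(\widetilde C)=M^*(K_{3,3})$. That matroid is regular and has nine elements, so it has no $N$ minor.

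A larger 2-tree is the union of a smaller one and a triangle along an edge. Write $E=E_1\cup E_2$ accordingly, and let $V_i$ be the binary span of $E_i$. Then $W=V_1\cap V_2$ has dimension two, and its three nonzero vectors belong to both $E_1$ and $E_2$. By induction, it suffices to show that an $N$ minor of $E$ gives an $N$ minor of $E_1$ or $E_2$.

Write $N$ as a spanning restriction of $\pi(E)$, where $\pi$ is the quotient map by $U_1+U_2$ and $U_i$ is spanned by elements of $E_i$. If $v_1+v_2=u_1+u_2$ with $v_i\in V_i$ and $u_i\in U_i$, then $v_1+u_1=v_2+u_2\in W$. Hence $\pi(V_1)\cap\pi(V_2)=\pi(W)$, and
\[\dim\pi(V_1)+\dim\pi(V_2)\leq\rk N+2.\]
By the first paragraph one of these spaces, say $\pi(V_1)$, is the whole quotient. Then $\pi(V_2)=\pi(W)$, so every nonzero vector of $\pi(E)$ lies in $\pi(E_1)$. The kernel of $\pi$ on $V_1$ is $U_1+(U_2\cap W)$, which is spanned by elements of $E_1$. Therefore $N$ is a minor of $E_1$.
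\end{proof}

We are ready for the classification.

\begin{theorem}\label{th:main}
Let $H$ be a matrix over $\F_q$ with no row of weight one, and let $C=C(H)$.
\begin{enumerate}
\item Let $q\notin\{2,4\}$. Then $H$ is geometrically perfect if and only if it is exact, and this holds if and only if $H$ contains a cycle-free representation.
\item Let $q=2$. Then $H$ is exact if and only if it is saturated and $M(C)$ has no $F_7$, $R_{10}$ or $M(K_5)$ minor. It is geometrically perfect if and only if, in addition, $M(C)$ has no $M^*(P_{10})$ minor.
\item Let $q=4$. Then $H$ is geometrically perfect if and only if it is exact, and this holds if and only if $H$ is saturated and $M(C)$ is series-parallel.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $H$ is exact, it contains a cycle-free representation by Propositions \ref{prop:generic} and \ref{prop:tree}. Lemma \ref{lem:basic} gives the other implications.

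(ii) Either property implies that $H$ is saturated, by Lemma \ref{lem:basic} and Proposition \ref{prop:rows}. If $H$ is saturated, then $PC(H)=PC(H_C)$ by Proposition \ref{prop:sat}. By Lemma \ref{lem:basic}, each property then holds for $H$ exactly when it holds for $H_C$. Now apply Theorem \ref{th:known}.

(iii) Define a linear map $\Theta$ on $\R^{[n]\times\F^*}$ by
\[(\Theta p)(i,a)=\sum_{b\in\F^*\setminus\{a^{-1}\}}p(i,b).\]
It is invertible, because three real numbers are determined by their pairwise sums. Moreover $\Theta\,\Xi(x)=\widetilde x$ for all $x$. Hence $\Theta P(C)=P(\widetilde C)$, and $\Theta\,PC(H)\subseteq PC(\widetilde H)$ by \eqref{eq:local}.

Suppose that $H$ is saturated and $M(C)$ is series-parallel. By Lemmas \ref{lem:binsat} and \ref{lem:binminor} and part (ii), $\widetilde H$ is geometrically perfect. For $p\in PC(H)$, the vector $\Theta p$ is therefore a sum of vectors $\widetilde c$ with $c\in C$. Applying $\Theta^{-1}$ shows that $H$ is geometrically perfect, and hence exact.

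Conversely, suppose that $H$ is exact. Then $M(C)$ is series-parallel by Proposition \ref{prop:sp}. Regard a row $h$ as a one-row matrix. Since its weight is not one, it is a saturated representation of $h^\perp$. The matroid $M(h^\perp)$ has at most one circuit, so it is series-parallel. As in the previous paragraph, the associated binary matrix $\widetilde H_h$ is geometrically perfect. Thus $Q(\widetilde H_h)=\Theta P(h^\perp)$. Intersecting over the rows of $H$, we obtain
\[Q(\widetilde H)=\Theta Q(H)=\Theta P(C)=P(\widetilde C).\]
So $\widetilde H$ is exact, and it has no row of weight one. It is saturated by (ii), and $H$ is saturated by Lemma \ref{lem:binsat}.
\end{proof}

In case (i) there is no need to search through subsets of the rows.

\begin{corollary}
Let $q\notin\{2,4\}$ and let $H$ be reduced. Among the bases of the row space that consist of rows of $H$, let $B$ have the fewest nonzero entries. Then $H$ is geometrically perfect if and only if $T(B)$ is a forest. In particular, over these fields geometric perfection can be decided in polynomial time.
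\end{corollary}

\begin{proof}
Sufficiency is Lemma \ref{lem:basic}. If $H$ is geometrically perfect, it contains a cycle-free representation $B_0$ without zero rows. By Lemma \ref{lem:forest}, $B_0$ is a basis and its row supports are circuits. The dual code is a direct sum over the components of $T(B)$, so each circuit lies in one component. Hence $T(B)$ has at most as many components as $T(B_0)$. It has the same number of nodes and at most as many edges, so it too is a forest. The reduction of a matrix, and the greedy choice of $B$, both take polynomial time.
\end{proof}

\section{Examples}

The first example shows three different behaviors of one matrix in characteristic two. The others illustrate the binary case and the need for reduction.

\begin{example}\label{ex:theta}
Over a field of characteristic two, let
\[H=\begin{pmatrix}1&1&1&1&0&0\\1&1&0&0&1&1\\0&0&1&1&1&1\end{pmatrix}.\]
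It represents $C_{K_{2,3}}$, whose matroid is series-parallel. The dual code has dimension two and minimum weight four, so any two nonzero dual words share at least two positions. Every representation therefore has a 4-cycle. Also, every nonzero dual word is chordless, since a forbidden partial sum would split it into two nonzero dual words sharing at most one position.

Over $\F_2$, the matrix $H$ is saturated and geometrically perfect. Over $\F_4$ it is not even exact. A representation over $\F_4$ is geometrically perfect precisely when it contains nonzero multiples of the three rows of $H$ and of
\[(1,1,\omega,\omega,\omega^2,\omega^2)\quad\text{and}\quad(1,1,\omega^2,\omega^2,\omega,\omega).\]
Thus checks whose supports are not minimal can be indispensable. Over $\F_8,\F_{16},\dots$, no choice of rows is exact.

Appending the common sum $x_i+y_i$ as a seventh coordinate gives a code with a cycle-free representation. So for $q\notin\{2,4\}$ the exact codes are not closed under puncturing, and cannot be described by excluded minors.
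\end{example}

\begin{example}
Let the rows of $H$ be the four triangle checks of $C_{K_4}$. Over $\F_2$, each of the other three nonzero dual words is a quadrilateral with a chord. So $H$ is a geometrically perfect representation of this $[6,3,3]$ code. Over every larger field, $C_{K_4}$ has no exact representation, by Proposition \ref{prop:sp}.
\end{example}

\begin{example}
Let $C$ be the binary cycle space of the Petersen graph. Then $M(C)=M^*(P_{10})$ is cographic, so $H_C$ is exact, but no representation is geometrically perfect. The classical witness has value $2$ on a perfect matching and $1$ on the other edges; see \cite{AGZ}. The three-minor criterion recalled in \cite[Section 2]{K} should therefore be read as a criterion for exactness. By Theorem \ref{th:main}, the two properties differ only over $\F_2$.
\end{example}

\begin{example}
Over any field, the matrix with rows $(1,0,0)$, $(1,1,0)$ and $(1,1,1)$ represents the zero code. Reduction deletes its columns one after another, so it is geometrically perfect. It has a 4-cycle and no redundant row. Rows of weight one must therefore be dealt with before the cycle-free criterion is applied.
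\end{example}

\end{document}
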